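# When Does Mixed Semi-Supervised Logistic Regression Exist? A Sharp and Universal Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuval and Rosset proposed fitting a generalized linear model by minimizing a mixture of a supervised and a semi-supervised loss, with mixing ratio $\alpha$. For logistic regression this loss can be unbounded below. We determine when it has a minimizer as the dimension $p$ grows proportionally to the number $n$ of labels. The answer is a sharp, explicit threshold on $p/n$, for every mixing ratio, signal strength and relative size of the unlabeled sample. It holds for Gaussian covariates and, if the signal is spread over many coordinates, for linear images of i.i.d. coordinates with four moments. The threshold is discontinuous at $\alpha=0$. At every signal strength, an arbitrarily small weight on the unlabeled data raises it a fixed amount above the Candès–Sur threshold for maximum likelihood. With no signal and a known covariate distribution, it jumps from $1/2$ to about $0.772$, which is the largest value possible. With a strong signal $\kappa$, a fixed mixing ratio has the opposite effect: the required number of labels grows from order $p\kappa$ to order $p\alpha^2\kappa^2$, and we find the exact constant.

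**Keywords:** Semi-supervised regression, logistic regression, separation, phase transition, universality.

## 1. Introduction

Unlabeled observations are most attractive when labels are scarce relative to the number of parameters. In logistic regression, this is also when the supervised fit breaks down, because the maximum likelihood estimator (MLE) does not exist if a hyperplane separates the two classes [1]. For labels that are pure noise, Cover [6] showed that separation sets in at $p/n=1/2$. Candès and Sur [4] found the threshold at every signal strength for Gaussian covariates. Later work treats elliptical covariates [15], finite samples [5], and universality of the maximum margin [11].

Yuval and Rosset [18, 19] developed a form of semi-supervised learning (SSL) for generalized linear models. Part of the likelihood does not involve the responses, and they evaluate that part on the unlabeled data. In [19] the resulting loss is mixed with the supervised one in a ratio $\alpha$, and a quadratic approximation indicates that some $\alpha>0$ always improves prediction. The analysis presupposes that the mixed loss has a minimizer. This is harmless for the identity and ELU links used in their experiments, but not for the logistic link.

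The earlier theory does not settle the matter. Methods that add synthetic observations with positive weights, such as catalytic priors [9], keep the loss nonnegative. The mixed loss also removes weight from a convex term of the labeled observations, and it can tend to $-\infty$. Separation turns out to be neither necessary nor sufficient for it to fail. To our knowledge, the existence of this estimator has not been studied.

In this paper we ask how many parameters mixed-SSL logistic regression can fit, and we give a sharp answer. The threshold shows that the unlabeled data are always useful in one exact sense: a small mixing ratio gives a bounded estimator throughout a range of dimensions in which the MLE does not exist. It also shows that this range is limited, even with unlimited unlabeled data, and that too large a ratio can destroy a fit that exists without mixing.

For Gaussian covariates, the proof uses Gordon's comparison inequality [8] in the form given in [16]. Other covariates are reached by a Lindeberg replacement in a smoothed minimum, as in [10, 12]. Large coordinates are handled by a dissection of the sphere, an idea we take from Oymak and Tropp [13].

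### 1.1. Setup and notations

Let $g(u)=1/(1+e^{-u})$ and $G(u)=\log(1+e^u)$. The labeled pairs $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$, $i\le n$, are i.i.d., with
$$\mathbb E[x]=0,\qquad \mathrm{Var}(x)=\Sigma\succ0,\qquad \mathbb P(y=1\mid x)=g(x^\top\beta).$$
The unlabeled information is a measure $Q$. It is either the empirical distribution of $m$ independent draws from the covariate law $P_x$, or $P_x$ itself. The second case is called *total information*.

Put $s_i=2y_i-1$. Let $\overline X,\overline Y,\overline s$ be the labeled sample means, and let $\overline Z$ be the mean of $Q$. The two losses of [19] are
$$\hat L(b)=\frac1n\sum_{i=1}^n\big[G(x_i^\top b)-y_ix_i^\top b\big],$$
$$\breve L(b)=\int G(z^\top b)\,dQ(z)-\frac1n\sum_{i=1}^ny_ix_i^\top b+\overline Y(\overline X-\overline Z)^\top b.$$
The mixed loss is $L_\alpha=(1-\alpha)\hat L+\alpha\breve L$. We say that the estimator $\ddot\beta_\alpha$ *exists* if $L_\alpha$ has a unique minimizer. The endpoints are the MLE $\hat\beta=\ddot\beta_0$ and the semi-supervised estimator $\breve\beta=\ddot\beta_1$.

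We write $u_\pm=\max(\pm u,0)$, $|\cdot|$ for the Euclidean norm, $|b|_\Sigma^2=b^\top\Sigma b$, $\|\cdot\|$ for the operator norm, and $\phi$ for the standard normal density. "With high probability" means with probability tending to one. For $\alpha\in(0,1]$ we set
$$A=2/\alpha-1.$$

### 1.2. Outline of the paper

Section 2 gives a criterion for existence on a fixed dataset and describes the estimator for small $\alpha$. Section 3 states the phase transition. Section 4 compares its threshold with that of the MLE, and Section 5 discusses the consequences. All proofs are in Appendix A.

## 2. Existence of the mixed estimator

We first explain why the link matters. Suppose that an increasing link is unbounded above, as the identity and ELU links are. For every $M$, its antiderivative satisfies $G(u)\ge g(0)u+Mu_+-C_M$. Since $\mathbb E(x^\top b)_+\ge c|b|$ for some $c>0$, the function $\mathbb E\,G(x^\top b)$ grows faster than linearly. Under total information, the mixed loss then has a minimizer for all $\alpha>0$, $n$ and $p$.

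For the logistic link the growth is only linear, and its sign decides existence. Define
$$f_\alpha(u)=\max_{1\le a\le A}(-au)=-u+(A-1)u_-,$$
$$K_\alpha(b)=\frac1n\sum_{i=1}^nf_\alpha(s_ix_i^\top b)+\int|z^\top b|\,dQ(z)+\overline s(\overline X-\overline Z)^\top b.\tag{1}$$

**Proposition 2.1.** *Fix the data and $\alpha\in(0,1]$.*

*(a) The estimator $\ddot\beta_\alpha$ exists if and only if $K_\alpha(b)>0$ for all $b\ne0$. If $K_\alpha(b)\ge c|b|_\Sigma$ for all $b$, with $c>0$, then $|\ddot\beta_\alpha|_\Sigma\le 2\log2/(\alpha c)$. If $K_\alpha$ takes a negative value, then $L_\alpha$ is unbounded below.*

*(b) If $\ddot\beta_\alpha$ exists, so does $\ddot\beta_{\alpha'}$ for every $\alpha'\in(0,\alpha)$. If $\hat\beta$ exists, so does $\ddot\beta_{\alpha'}$ for all sufficiently small $\alpha'>0$.*

The proof is in Appendix A.1. By part (b), the usable positive mixing ratios form an interval starting at zero. This interval can be nonempty even when $\hat\beta$ does not exist. The next proposition describes the estimator in that case, in the spirit of the margin limits of Rosset, Zhu and Hastie [14].

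**Proposition 2.2.** *Suppose that some $b$ satisfies $s_ix_i^\top b>0$ for all $i$, and that $\ddot\beta_{\alpha_0}$ exists for some $\alpha_0>0$. As $\alpha\downarrow0$, the vectors $\ddot\beta_\alpha/\log(1/\alpha)$ stay bounded, and each of their limit points solves*
$$\min\{K_1(b):\ s_ix_i^\top b\ge1\text{ for all }i\}.$$

See Appendix A.2 for the proof. For Gaussian covariates under total information,
$$K_1(b)=\sqrt{2/\pi}\,|b|_\Sigma-2\,\widehat{\mathrm{Cov}}(Xb,Y).$$
The limit is therefore a classification counterpart of the minimum-variance interpolator of [19]. The covariance term can make its objective negative, and this is why separation cannot always be repaired.

## 3. The phase transition

**Assumption 1.** The covariates are $x=\Sigma^{1/2}\tilde x$. The entries of $\tilde x$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. With $\theta=\Sigma^{1/2}\beta$, as $n\to\infty$,
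$$p/n\to\gamma\in(0,\infty),\qquad m/n\to\delta\in(0,\infty],\qquad|\theta|\to\kappa\in[0,\infty).$$
Total information is counted as $\delta=\infty$. Either the entries are Gaussian, or $\max_k|\theta_k|\to0$.

This is the covariate mechanism of [19], with four moments in place of six. The spectrum of $\Sigma$ is unrestricted.

Let $U$ have density $2\phi(u)g(\kappa u)$, let $\xi$ be an independent standard normal variable, and put $V_t=tU+\xi$. For $\lambda\ge0$, define
$$\Psi_\alpha(t,\lambda)=\mathbb E\big[V_t^2-(V_t+\lambda)_+^2-(V_t+A\lambda)_-^2\big]+\delta\,\mathbb E\big[V_t^2-(|V_t|-\lambda/\delta)_+^2\big].\tag{2}$$
For $\delta=\infty$, the second term is read as $2\lambda\,\mathbb E|V_t|$. The threshold is
$$\gamma_\alpha^*=\gamma_\alpha^*(\kappa,\delta)=\min_{t\in\mathbb R}\ \max_{\lambda\ge0}\ \Psi_\alpha(t,\lambda).\tag{3}$$
We define $\Psi_{0+}$ and $\gamma^*_{0+}$ by the same formulas, with the term $(V_t+A\lambda)_-^2$ deleted.

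**Theorem 3.1.** *Under Assumption 1, fix $\alpha\in(0,1]$.*

*(a) If $\gamma<\gamma_\alpha^*$, there is a constant $C$ such that, with high probability, $\ddot\beta_\alpha$ exists and $|\ddot\beta_\alpha|_\Sigma\le C$.*

*(b) If $\gamma>\gamma_\alpha^*$, then $L_\alpha$ is unbounded below with high probability.*

*(c) If the covariates are Gaussian and $\gamma>\gamma_{0+}^*$, then with high probability $L_{\alpha'}$ is unbounded below for all $\alpha'\in(0,1]$ simultaneously.*

The proof occupies Appendices A.3 and A.4. The out-of-sample logistic loss of $b$ is at most $\log2+|b|_\Sigma$, so part (a) also gives a bounded predictive error with high probability. Part (c) rules out every data-driven positive mixing ratio, including ratios that vanish with $n$.

## 4. Comparison with the supervised estimator

For Gaussian covariates, Candès and Sur [4] proved that the threshold for the existence of $\hat\beta$ is
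$$\gamma_{\rm ML}=\min_t\ \mathbb E(V_t)_-^2.$$
To compare it with (3), put
$$\mu=\mathbb E\,U,\qquad\omega=\sqrt{2/\pi-\mu^2}.$$
Since $|U|$ is half-normal and $U$ takes both signs, $\omega>0$.

### 4.1. Small mixing ratios

**Theorem 4.1.** *The threshold $\gamma_\alpha^*$ is strictly decreasing in $\alpha\in(0,1]$ and strictly increasing in $\delta$. It satisfies $\gamma_1^*(\kappa,\infty)=\omega^2$, and $\gamma^*_\alpha\uparrow\gamma^*_{0+}$ as $\alpha\downarrow0$. For every $\kappa$ and $\delta$,*
$$\gamma_{\rm ML}+\frac{\omega^2}{4(1+1/\delta)}\ \le\ \gamma_{0+}^*\ \le\ \min\{4\gamma_{\rm ML},\ \gamma_{\max}\},\tag{4}$$
*where*
$$\gamma_{\max}=\gamma_{0+}^*(0,\infty)=\max_{\lambda\ge0}\Big\{1-\mathbb E(\xi+\lambda)_+^2+2\lambda\sqrt{2/\pi}\Big\}\approx0.772.$$

The proof is in Appendix A.5. The lower bound in (4) gives a jump at $\alpha=0$ for every signal strength and every $\delta>0$. Its source is visible in (2): the supervised threshold uses the value of $\Psi_{0+}(t,\lambda)$ at $\lambda=0$, where the derivative in $\lambda$ is $2\mathbb E(V_t)_->0$.

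For $\kappa=0$, formula (3) gives the following rounded values.

| Unlabeled data | $\alpha=0$ | $\alpha\downarrow0$ | $\alpha=1$ |
|---|---|---|---|
| $m=n$ | 0.500 | 0.609 | 0.337 |
| Total information | 0.500 | 0.772 | 0.637 |

The first row joins two classical thresholds. Its first entry is Cover's. Its last entry satisfies
$$2-\gamma_1^*=\min_{\lambda\ge0}\{1+\lambda^2+\mathbb E(|\xi|-\lambda)_+^2\}.$$
Multiplied by $n$, the right side is the Donoho–Tanner number of measurements for $\ell_1$ recovery of a vector with $n$ nonzero entries out of $2n$ [2, 7].

Together, Proposition 2.1 and Theorems 3.1 and 4.1 also locate the largest usable mixing ratio. It converges in probability to $\sup\{\alpha\in(0,1]:\gamma<\gamma_\alpha^*\}$, where an empty supremum is zero.

### 4.2. Strong signals

**Theorem 4.2.** *(a) Up to universal constant factors, for all $\kappa\ge0$, $\alpha\in(0,1]$ and $\delta\in[1,\infty]$,*
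$$\frac1{\gamma_{\rm ML}}\asymp1+\kappa,\qquad\frac1{\gamma_\alpha^*}\asymp1+\kappa+\alpha^2\kappa^2.$$

*(b) For fixed $\alpha\in(0,1]$ and $\delta\in(0,\infty]$,*
$$\lim_{\kappa\to\infty}\kappa^2\gamma_\alpha^*=\frac{2\pi}{3\alpha^2(1+1/\delta)}.$$

The order of $\gamma_{\rm ML}$ is known [5] and is included for comparison. The proof is in Appendix A.6.

Mixing ratios up to order $\kappa^{-1/2}$ thus preserve the order of the supervised sample requirement, and larger ones do not. In particular, every fixed $\alpha>0$ fails in some Gaussian problems where the MLE exists, even under total information.

## 5. Discussion

The results distinguish the two mixing mechanisms of [19]. The linear mixture $(1-\alpha)\hat\beta+\alpha\breve\beta$ needs both of its components. For Gaussian covariates and $0<\alpha<1$, its threshold is therefore $\min(\gamma_{\rm ML},\gamma_1^*)$. It never extends the supervised range, and with a strong signal it needs order $p\kappa^2$ labels however small $\alpha$ is. Mixing the losses with a small ratio always extends that range.

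The results also bear on tuning. The procedures of [19] choose $\alpha$ by substituting $\breve\beta$ for $\beta$. By Proposition 2.1, this is the first of the estimators with $\alpha>0$ to disappear. A pilot fit with a smaller positive ratio is available whenever $\breve\beta$ is.

Several questions remain. We have not treated the boundary $\gamma=\gamma_\alpha^*$, a fitted intercept, or non-Gaussian covariates with the signal concentrated on a few coordinates. The mixed loss is also the PPI++ objective [3] with the constant prediction $\overline Y$. It would be interesting to know how accurate a nonconstant prediction must be to remove the term $\alpha^2\kappa^2$.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.1

Substitute $y_i=(1+s_i)/2$ and $G(u)=(u+|u|)/2+\log(1+e^{-|u|})$ into the loss. This gives
$$\frac\alpha2K_\alpha(b)\le L_\alpha(b)\le\frac\alpha2K_\alpha(b)+\log2.\tag{5}$$
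The function $K_\alpha$ is convex and positively homogeneous. If it is positive away from zero, $L_\alpha$ is coercive and has a minimizer. Suppose that there were two minimizers. By strict convexity of $G$, their difference would be orthogonal to almost every covariate carrying positive weight in the terms involving $G$. The loss would then be constant on the line through them, contradicting coercivity.

Conversely, suppose that $K_\alpha(b)\le0$ for some $b\ne0$. For any $b_0$, the convex function $r\mapsto L_\alpha(b_0+rb)$ is bounded above on $[0,\infty)$, and is therefore nonincreasing. So there is no unique minimizer. The remaining claims in (a) follow from (5) and $L_\alpha(0)=\log2$.

For (b), write
$$K_\alpha(b)=K_1(b)+(A-1)\frac1n\sum_i(s_ix_i^\top b)_-.$$
This is nondecreasing as $\alpha$ decreases. If $\hat\beta$ exists, the last sum is positive on the unit sphere. By compactness, $K_\alpha$ is then positive there for large $A$. ∎

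### A.2. Proof of Proposition 2.2

Put $\ell=\log(1/\alpha)$ and $b_\alpha=\ddot\beta_\alpha/\ell$, and let $b$ be feasible. Since $\hat L(b)=n^{-1}\sum_i\log(1+e^{-s_ix_i^\top b})$, we have $\hat L(\ell b)\le\alpha$. Applying (5) to $\breve L=L_1$ gives
$$(1-\alpha)\hat L(\ell b_\alpha)+\frac{\alpha\ell}2K_1(b_\alpha)\le L_\alpha(\ell b_\alpha)\le L_\alpha(\ell b)\le\frac{\alpha\ell}2K_1(b)+2\alpha.$$
For $\alpha\le\alpha_0$, we also have
$$L_\alpha(\ell b_\alpha)\ge\tfrac12\alpha\ell K_{\alpha_0}(b_\alpha)\ge c\,\alpha\ell\,|b_\alpha|.$$
Hence $b_\alpha$ is bounded. The first display now gives $K_1(b_\alpha)\le K_1(b)+4/\ell$ and $\hat L(\ell b_\alpha)=O(\ell e^{-\ell})$. The latter bound forces $s_ix_i^\top b_\alpha\ge1-o(1)$ for every $i$. ∎

### A.3. Tools for Theorem 3.1

**A variational form of the threshold.** Put $c_0=\sqrt{2/\pi}$. Multiplying $U$ by an independent random sign gives a standard normal variable. Hence $|V_t|$ has the law of $\sqrt{1+t^2}\,|\xi|$, and
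$$D(t):=2\mathbb E(V_t)_-=c_0\sqrt{1+t^2}-\mu t\ge\omega,\tag{6}$$
with equality at $t=\mu/\omega$. Here $0\le\mu<c_0$.

Let $a\in[1,A]$ and $q\in[-1,1]$ range over measurable functions of $(U,\xi)$, and put
$$\nu(a,q)^2=\mathbb Ea^2+\mathbb Eq^2/\delta\ge1.$$
Pointwise maximization shows that
$$\Psi_\alpha(t,\lambda)=\sup_{a,q}\big\{2\lambda\,\mathbb E[(q-a)V_t]-\lambda^2\nu(a,q)^2\big\}.\tag{7}$$
Consequently $\Gamma_\alpha(t):=\max_{\lambda\ge0}\Psi_\alpha(t,\lambda)$ satisfies
$$\sqrt{\Gamma_\alpha(t)}=\sup_{a,q}\frac{\mathbb E[(q-a)V_t]}{\nu(a,q)}\ge\frac{D(t)}{\sqrt{1+1/\delta}}.\tag{8}$$
The lower bound comes from $a=1$, $q=\operatorname{sign}V_t$. Thus $\sqrt{\Gamma_\alpha}$ is positive, convex and 2-Lipschitz. It tends to infinity with $|t|$, uniformly in $\alpha$, so the minimum in (3) is attained.

**Gaussian comparison** ([16, Theorem 3], based on [8]). Let $W,\boldsymbol\xi,h$ have independent standard normal entries. Let $\mathcal W,\mathcal D$ be compact sets and let $\chi$ be continuous. Set
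$$P=\min_{w\in\mathcal W}\max_{d\in\mathcal D}\{d^\top Ww+\chi(w,d)\},$$
$$P'=\min_{w\in\mathcal W}\max_{d\in\mathcal D}\{|w|\,\boldsymbol\xi^\top d+|d|\,h^\top w+\chi(w,d)\}.$$
Then $\mathbb P(P<c)\le2\mathbb P(P'\le c)$ for every $c$. If both sets are convex and $\chi$ is convex–concave, then also $\mathbb P(P>c)\le2\mathbb P(P'\ge c)$.

**Replacement of the covariates.** Let $\mathbb X$ be an $N\times p$ matrix with rows $x_i$. Its entries are i.i.d. from a fixed *bounded* law with mean zero and variance one. Draw signs independently, with $\mathbb P(s_i=1\mid x_i)=g(x_i^\top\theta)$. Suppose that $N,p\le C_0n$ and $|\theta|\le C_0$, and consider
$$H(b)=\frac1n\sum_{i=1}^N\varphi_i(s_ix_i^\top b)+\psi(b).$$
The functions $\varphi_i,\psi$ are deterministic and $C_0$-Lipschitz, with $\varphi_i(0)=0$.

For $S\subset\{1,\dots,p\}$, define $H^S$ by replacing the columns outside $S$ with standard Gaussian columns and drawing the signs from the new rows. The standard norm bound for matrices with independent centered sub-Gaussian entries applies to both designs. It gives a constant $C_1$ such that $\mathbb E\|\mathbb X\|^2\le C_1n$ and such that $\mathcal E=\{\|\mathbb X\|^2\le C_1n\}$ holds with high probability.

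**Lemma A.1.** *Let $\mathcal B$ be a nonempty compact subset of the ball of radius $C_0$. Suppose that $|\theta_k|,|b_k|\le\epsilon_n\to0$ for all $k\notin S$ and $b\in\mathcal B$. Then, uniformly over these choices:*

*(i) $\mathbb E\min_{\mathcal B}H-\mathbb E\min_{\mathcal B}H^S\to0$.*

*(ii) For every $\eta>0$ there is $c_\eta>0$ such that*
$$\mathbb P\big(|\min_{\mathcal B}H-\mathbb E\min_{\mathcal B}H|>\eta,\ \mathcal E\big)\le2e^{-c_\eta n}.$$

*Proof.* Fix a small $\eta>0$. Convolve each $\varphi_i$ with the $N(0,\eta^2)$ density, and call the resulting function $\tilde\varphi_i$ and the resulting objective $\tilde H$. Then $|\tilde\varphi_i-\varphi_i|\le C_0\eta$, and the first three derivatives of $\tilde\varphi_i$ are bounded by a constant $C_\eta$.

Take an $\eta$-net $\mathcal N\subset\mathcal B$ with at most $(3C_0/\eta)^p$ points. With $T=\eta^{-1}\log(3C_0/\eta)$, put
$$F=-\frac1{Tn}\log\sum_{b\in\mathcal N}e^{-Tn\tilde H(b)}.$$
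The Lipschitz constant of $H$ is at most $C(1+\|\mathbb X\|/\sqrt n)$. Therefore
$$|F-\min_{\mathcal B}H|\le C\eta\,(1+\|\mathbb X\|/\sqrt n),$$
with $C$ independent of $\eta$. The same holds for $H^S$. It suffices to prove both assertions for $F$.

Let $F_{-i}$ be defined as $F$, with row $i$ omitted. Let $\langle\cdot\rangle$ denote the average over $\mathcal N$ with the corresponding normalized exponential weights. Both are independent of $(x_i,s_i)$, and
$$F=F_{-i}+\frac1n\Delta(x_i,s_i),\qquad\Delta(x,s)=-\frac1T\log\big\langle e^{-T\tilde\varphi_i(sx^\top b)}\big\rangle.$$
Jensen's inequality gives $e^{T|\Delta|}\le\langle e^{CT(1+|x^\top b|)}\rangle$. The rows are sub-Gaussian, so the conditional expectation of $e^{T|\Delta|}$ given the other rows is at most $C_\eta$.

Reveal the pairs $(x_i,s_i)$ one at a time. By the last bound, the martingale differences $M_i$ of $nF$ satisfy $\mathbb E_{i-1}e^{T|M_i|}\le C_\eta^2$. Thus $\mathbb E_{i-1}e^{uM_i}\le e^{C'_\eta u^2}$ for $|u|\le T/2$. Chernoff's bound proves (ii).

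For (i), condition on the rows other than $i$ and average over its sign:
$$\Lambda(x)=\sum_{s=\pm1}g(sx^\top\theta)\Delta(x,s).$$
For a coordinate $k\notin S$, put
$$\Omega(b)=\exp\Big\{CT\Big(1+\Big|\sum_{j\ne k}x_jb_j\Big|+|x_k|\Big)\Big\},$$
where $x_j$ now denotes a coordinate of the row. Let $\langle\cdot\rangle_*$ be the average $\langle\cdot\rangle$ reweighted by $e^{-T\tilde\varphi_i(sx^\top b)}$. Differentiation and Hölder's inequality give
$$|\partial_k^l\Delta|\le C_\eta\langle|b_k|^3\rangle_*^{l/3},\qquad l=1,2,3.$$
Jensen's inequality in the denominator gives $\langle|b_k|^3\rangle_*\le\langle|b_k|^3\Omega\rangle\langle\Omega\rangle$. The first three derivatives of $g$ are bounded. Hence the product rule and Young's inequality yield
$$|\partial_k^3\Lambda|\le C_\eta\big(|\theta_k|^3\langle\Omega\rangle+\langle|b_k|^3\Omega\rangle\langle\Omega\rangle\big).\tag{9}$$

Replace the coordinates outside $S$ by Gaussians one at a time, expanding $\Lambda$ to second order at $x_k=0$. The expected polynomial terms agree, because the first two moments agree. The right side of (9) increases with $|x_k|$, so it controls the Taylor remainder. At every stage of the replacement, sub-Gaussianity gives
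$$\mathbb E\big[|x_k|^3\Omega(b)\Omega(b')\big]\le C_\eta\qquad(b,b'\in\mathcal B).$$
One replacement therefore changes the conditional expectation of $F$ by at most $C_\eta(|\theta_k|^3+\langle|b_k|^3\rangle)/n$.

The average $\langle\cdot\rangle$ does not change while row $i$ is replaced. Summing over $k\notin S$ gives at most $C_\eta\epsilon_n/n$, and summing over rows proves (i). ∎

### A.4. Proof of Theorem 3.1

**Step 1: reductions.** A linear change of variables gives $\Sigma=I$. In the Gaussian case, rotate so that $\theta$ is proportional to $(1,\dots,1)$. Thus $|\theta|_\infty\to0$ in all cases.

The central limit theorem gives $x^\top\theta\Rightarrow N(0,\kappa^2)$, so $\overline s\to0$ in probability. Also $|\overline X-\overline Z|=O_P(1)$. The last term of (1) is therefore $o_P(1)$ uniformly on the unit ball, and we drop it. If $m/n\to\infty$, symmetrization and contraction give
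$$\mathbb E\sup_{|b|\le1}\Big|\int|z^\top b|\,dQ-\mathbb E|x^\top b|\Big|\le4\sqrt{p/m}\to0.$$
So we may assume total information whenever $\delta=\infty$.

For $\delta<\infty$, append the unlabeled rows to the labeled ones and give them fictitious signs drawn from the same model. These signs do not change $|z^\top b|$. In both cases the objective becomes
$$K(b)=\frac1n\sum_{i=1}^N\varphi_i(s_ix_i^\top b)+\psi_0(b),$$
with $\varphi_i=f_\alpha$ for $i\le n$. The remaining terms are as follows.

- If $\delta<\infty$, then $N=n+m$, $\varphi_i=(n/m)|\cdot|$ for $i>n$, and $\psi_0=0$.
- If $\delta=\infty$, then $N=n$ and $\psi_0(b)=\mathbb E|x^\top b|$.

We have $n^{-1}\sum_i\varphi_i(u_i)=\max_{d\in\mathcal D}d^\top u$, where
$$\mathcal D=\{(-a/n,\ q/m):a\in[1,A]^n,\ q\in[-1,1]^m\}.$$
The block $q$ is omitted when $\delta=\infty$. For that case we also use the Wasserstein form of the Berry–Esseen bound, which gives
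$$\big|\mathbb E|x^\top w|-c_0|w|\big|\le C|w|_\infty.\tag{10}$$

Next, suppose that two samples have designs $\mathbb X,\mathbb X'$ and differ in $j$ signs. By Cauchy–Schwarz, their empirical terms differ on the unit ball by at most
$$C\Big(\frac{\|\mathbb X-\mathbb X'\|}{\sqrt n}+\sqrt{\frac jn}\,\frac{\|\mathbb X\|}{\sqrt n}\Big).\tag{11}$$
If the signs are generated from common uniform variables, sign $i$ differs with probability at most $\mathbb E|x_i^\top\theta-x_i'^\top\theta'|$.

Truncate the entries at level $M$, and then center and standardize them. Their $L^2$ distance $\varepsilon_M$ from the original entries tends to zero as $M\to\infty$, and their fourth moments remain bounded. By [17], a matrix with proportional dimensions and i.i.d. centered entries, of variance $\sigma^2$ and finite fourth moment, has norm $(\sigma+o_P(1))(\sqrt N+\sqrt p)$. Apply this to the original design and to the difference of the two designs. By (11), truncation changes $K$ on the unit ball by at most $C\sqrt{\varepsilon_M}+o_P(1)$. This includes the change in $\psi_0$, which is at most $\varepsilon_M$.

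By Proposition 2.1, it now suffices to prove the following for bounded entries, with high probability:
$$\min_{|b|=1}K\ge c\quad\text{if }\gamma<\gamma_\alpha^*,\qquad\min_{|b|\le1}K\le-c\quad\text{if }\gamma>\gamma_\alpha^*.\tag{12}$$
Here $c>0$ may depend only on $(\alpha,\kappa,\delta,\gamma)$ and on an upper bound for the fourth moment.

**Step 2: a lower bound on each cell.** Suppose that $\gamma<\gamma_\alpha^*$. For $r\ge0$, define
$$J(t,r)=\sup_{a,q}\big\{\mathbb E[(q-a)(tU+r\xi)]-r\sqrt\gamma\,\nu(a,q)\big\}.$$
This function is continuous and positively homogeneous. It is positive for $r>0$ by (8). Also $J(t,0)\ge(c_0-\mu)|t|$. Hence, for some $c_1>0$,
$$J(t,r)\ge c_1\sqrt{t^2+r^2}.\tag{13}$$

Choose integers $k=k_n\to\infty$ with $k\le\sqrt p$ and $k|\theta|_\infty^2\to0$. For $|S|=k$ and $v\in\mathbb R^S$ with $|v|\le1$, define the cell
$$\mathcal B(S,v)=\{v+w:\ w\in\mathbb R^{S^c},\ |w|\le1,\ |w|_\infty\le k^{-1/2}\}.$$
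We claim that some $c_*>0$, with the dependence allowed in (12), satisfies
$$\liminf_n\ \inf_{S,v}\ \mathbb E\min_{b\in\mathcal B(S,v)}\{K(b)-c_*|b|\}\ge0.\tag{14}$$

Take an arbitrary sequence of pairs $(S,v)$. By Lemma A.1(i), we may make the columns outside $S$ Gaussian. Since $|\theta_S|\to0$, (11) lets us replace $\theta$ by $\kappa e$, where $e$ is a unit vector supported on $S^c$.

Write $w=te+w_\perp$ with $w_\perp\perp e$, and put $r=|w_\perp|$. Then
$$s_ix_i^\top(v+w)=\zeta_i+tU_i+(Ww_\perp)_i,\qquad\zeta_i=s_ix_i^\top v,\quad U_i=s_ix_i^\top e.$$
The $U_i$ are copies of $U$, and $\mathbb E[\zeta_i\mid U_i]=0$. The matrix $W$ is standard Gaussian on a space of dimension $p-k-1$, and is independent of all $(\zeta_i,U_i)$. Hölder's inequality gives
$$\mathbb E|\zeta_i|\ge c_2|v|,\qquad c_2=\max(3,\mathbb E\tilde x_1^4)^{-1/2}.$$
If $\delta=\infty$, Jensen's inequality and (10) give
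$$\psi_0(v+w)\ge\max\{c_2|v|,\ c_0|w|\}-o(1)$$
on the cell. In that case we replace $\psi_0$ by this lower bound.

Now discard the constraint on $|w|_\infty$ and fix $(t,r)$. Apply the Gaussian comparison on the sphere $|w_\perp|=r$, conditionally on all $(\zeta_i,U_i)$. The auxiliary value for the empirical term is at least
$$\max_{d\in\mathcal D}\Big\{\sum_id_i(\zeta_i+tU_i+r\xi_i)-r|h||d|\Big\},\qquad|h|^2/n\to\gamma.\tag{15}$$
We make two choices of $d$.

First, take the entries of $a$ and $q$ to be fixed functions of $(U_i,\xi_i)$ that nearly attain $J(t,r)$. The terms involving $\zeta_i$ have mean zero and total variance $O(1/n)$. The law of large numbers handles the other terms and gives the lower bound $J(t,r)-o_P(1)$. If $\delta=\infty$, the term $\mathbb E|tU+r\xi|=c_0|w|$ in $J$ is supplied by $\psi_0$.

Second, take $a=1$ and $q_i=\operatorname{sign}\zeta_i$. This gives the lower bound $c_2|v|-C_2|w|-o_P(1)$, where $C_2$ depends only on $\gamma$ and $\delta$. If $\delta=\infty$, the first term is again supplied by $\psi_0$.

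By (13), the minimum for fixed $(t,r)$ is therefore at least
$$\max\{c_1|w|,\ c_2|v|-C_2|w|\}-o_P(1)\ge c_*(|v|+|w|)-o_P(1),$$
for some $c_*=c_*(c_1,c_2,C_2)>0$. This minimum is Lipschitz in $(t,r)$ with constant $O_P(1)$. A finite net thus makes the bound uniform over $t^2+r^2\le1$. The minima are bounded in $L^2$, so we may take expectations. This proves (14).

**Step 3: from cells to the sphere.** Fix $\eta>0$. For each $S$, let $v$ range over an $\eta$-net of the unit ball of $\mathbb R^S$. The number of cells is at most $(3p/\eta)^k=e^{o(n)}$. By (14), Lemma A.1(ii) and a union bound, with high probability
$$K(b)\ge c_*|b|-2\eta$$
on all these cells.

Every unit vector is within $\eta$ of one of the cells: take $S$ to be its $k$ largest coordinates. On $\mathcal E$, the Lipschitz constant of $K$ is bounded independently of $\eta$. Taking $\eta$ small gives $\min_{|b|=1}K\ge c_*/2$. This proves the first half of (12), and hence (a).

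**Step 4: above the threshold.** Suppose that $\gamma>\gamma_\alpha^*$, and let $t$ attain the minimum in (3). Put $e=\theta/|\theta|$ if $\kappa>0$, and $e=(1,\dots,1)/\sqrt p$ otherwise. Define
$$\mathcal W=\{w\perp e:\ |w|\le1,\ |w|_\infty\le p^{-1/4}\},\qquad\mathcal B=te+\mathcal W.$$
Lemma A.1 applies to $\mathcal B$ with $S=\emptyset$. Together with (11), it reduces our task to the Gaussian design with signal $\kappa e$. If $\delta=\infty$, (10) gives $\psi_0\le\mathbb E|V_t|+o(1)$ on $\mathcal B$.

Apply the convex form of the Gaussian comparison. The vector $h$ is standard Gaussian in $e^\perp$, so $-h/|h|\in\mathcal W$ with high probability. With this choice of $w$, the auxiliary value is at most
$$\max_{d\in\mathcal D}\{\ell(d)-\sqrt{\gamma_n}\,\nu_d\}+o(1),$$
where
$$\gamma_n=|h|^2/n,\qquad\nu_d=\sqrt n\,|d|\ge1,\qquad\ell(d)=\sum_id_i(tU_i+\xi_i)+\mathbf 1_{\{\delta=\infty\}}\mathbb E|V_t|.$$

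As in (7), coordinatewise maximization gives $2\lambda\ell(d)-\lambda^2\nu_d^2\le\Psi_n(\lambda)$. Here $\Psi_n$ is the empirical version of $\Psi_\alpha(t,\cdot)$, with $m/n$ in place of $\delta$; its second term is unchanged when $\delta=\infty$. Taking $\lambda=\sqrt{\gamma_n}/\nu_d$, we obtain
$$\ell(d)-\sqrt{\gamma_n}\,\nu_d\le\frac{\nu_d}{2\sqrt{\gamma_n}}\Big(\sup_{0\le\lambda\le\sqrt{\gamma_n}}\Psi_n(\lambda)-\gamma_n\Big).\tag{16}$$
The law of large numbers is uniform for $\lambda$ in a compact interval. The bracket is thus at most $\gamma_\alpha^*-\gamma+o_P(1)$, which is negative with high probability. Since $\nu_d\ge1$, the Gaussian problem satisfies
$$\min_{\mathcal B}K\le-\frac{\gamma-\gamma_\alpha^*}{2\sqrt\gamma}+o_P(1).$$

Boundedness in $L^2$ gives the same asymptotic bound for the expectation. The two parts of Lemma A.1 transfer it to the bounded design. Dividing the vectors in $\mathcal B$ by $\sqrt{1+t^2}$ proves the second half of (12), and hence (b).

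**Step 5: all mixing ratios.** For Gaussian covariates, repeat Step 4 without truncation or replacement, taking $t$ to attain $\gamma_{0+}^*$. Keep the signal strength equal to $|\theta|$. The same law of large numbers applies, since $|\theta|\to\kappa$.

For every $\alpha$, the function $\Psi_n$ in (16) is at most the empirical version of $\Psi_{0+}$. Hence there are $c>0$ and $\rho_n\to0$, both independent of $\alpha$, such that
$$\mathbb P\big(\min_{\mathcal B}K>-c\big)\le\rho_n.$$
These events increase as $\alpha\downarrow0$, so their union also has probability at most $\rho_n$. The $o_P(1)$ terms removed at the start of Step 1 do not depend on $\alpha$. This proves (c). ∎

### A.5. Proof of Theorem 4.1

We have $\Psi_\alpha(t,0)=0<\Gamma_\alpha(t)$, so the maximizing $\lambda$ is positive. For $\lambda>0$, (2) is strictly increasing in $A$, because $V_t$ has full support. It is also strictly increasing in $\delta$, because its second integrand equals $\max_{|q|\le1}(2\lambda qV_t-\lambda^2q^2/\delta)$. Thus $\Gamma_\alpha(t)$ has both strict monotonicities for every $t$. The minima over $t$ are attained, so they inherit them. For $\alpha=1$ and $\delta=\infty$, (8) gives $\Gamma_1=D^2$, whose minimum is $\omega^2$.

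As $\alpha\downarrow0$, we have $\Psi_\alpha(t,\lambda)\uparrow\Psi_{0+}(t,\lambda)$ for each $\lambda>0$. The limit is continuous at $\lambda=0$. Hence
$$\Gamma_\alpha(t)\uparrow\Gamma_{0+}(t):=\max_{\lambda\ge0}\Psi_{0+}(t,\lambda).$$
The square roots are uniformly Lipschitz and uniformly coercive, so the minima converge.

For the lower bound in (4), use $(V_t+\lambda)_+\le(V_t)_++\lambda$ in the first term of $\Psi_{0+}$, and $q=\operatorname{sign}V_t$ in the second. This gives
$$\Psi_{0+}(t,\lambda)\ge\mathbb E(V_t)_-^2+\lambda D(t)-\lambda^2(1+1/\delta).$$
Maximize over $\lambda$ and apply (6).

For the upper bounds, $a\ge1$ and $|q|\le1$ imply
$$\mathbb E[(q-a)V_t]\le\mathbb E[(1+a)(V_t)_-]\le2\nu(a,q)\sqrt{\mathbb E(V_t)_-^2}.$$
By (8), $\gamma_\alpha^*\le4\gamma_{\rm ML}$ for every $\alpha$. Choosing $t=0$ and increasing $\delta$ to infinity gives $\gamma_{0+}^*\le\gamma_{\max}$. When $\kappa=0$, the function $\sqrt{\Gamma_{0+}}$ is even and convex. Its minimum is then at $t=0$, so $\gamma_{0+}^*(0,\infty)=\gamma_{\max}$. ∎

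### A.6. Proof of Theorem 4.2

By dominated convergence, as $\kappa\to\infty$,
$$c_0-\mu=4\int_0^\infty u\phi(u)g(-\kappa u)\,du\sim\frac{4\phi(0)}{\kappa^2}\int_0^\infty\frac{v\,dv}{1+e^v}=\frac{\pi^2\phi(0)}{3\kappa^2}.$$
Since $c_0=2\phi(0)$, it follows that
$$\omega^2\sim\frac{2\pi}{3\kappa^2}.\tag{17}$$
Similarly, $\mathbb P(U<0)\sim2\phi(0)\log2/\kappa$. By continuity and positivity, both $\omega$ and $\mathbb P(U<0)$ are of order $(1+\kappa)^{-1}$ on $[0,\infty)$.

The numerator in (8) is maximized by $q=\operatorname{sign}V_t$ and $a=1+(A-1)\mathbf 1_{\{V_t<0\}}$. Its maximum is $D(t)/\alpha$. Using this choice for a lower bound, and $\nu\ge1$ for an upper bound, we get
$$\frac{D(t)^2}{\alpha^2(1+1/\delta)+4(1-\alpha)\mathbb P(V_t<0)}\le\Gamma_\alpha(t)\le\frac{D(t)^2}{\alpha^2}.\tag{18}$$
In particular, $\gamma_\alpha^*\le\omega^2/\alpha^2$.

*Part (a).* For every $t$,
$$\mathbb E(V_t)_-^2\ge\tfrac12\mathbb P(tU\le0)\ge\tfrac12\mathbb P(U<0).$$
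The choices $t=0$ and $t=\kappa$ give
$$\gamma_{\rm ML}\le\min\Big\{\frac12,\ \frac{2\phi(0)}\kappa\int_{\mathbb R}g(v)\,\mathbb E(v+\xi)_-^2\,dv\Big\},$$
and the integral is finite. Thus $\gamma_{\rm ML}\asymp(1+\kappa)^{-1}$. The bound $\gamma_\alpha^*\le\min(4\gamma_{\rm ML},\omega^2/\alpha^2)$ now gives the required lower bound on $1/\gamma_\alpha^*$.

For the reverse bound, we show that $\mathbb P(V_t<0)\le CD(t)$ with a universal $C$. If $t\le1$, then $D(t)\ge c_0(\sqrt2-1)$, and the claim is immediate. If $t>1$, then $D(t)\ge\max\{\omega,c_0/(3t)\}$, while
$$\mathbb P(V_t<0)\le\mathbb P(U<0)+\mathbb P(|\xi|>t|U|)\le C(\omega+1/t).$$
This proves the claim. For $\delta\ge1$, (18) and (6) therefore give
$$\frac1{\Gamma_\alpha(t)}\le\frac{2\alpha^2}{\omega^2}+\frac C\omega\le C'(1+\kappa+\alpha^2\kappa^2).$$

*Part (b).* Fix $\alpha$ and $\delta$, and let $t$ minimize $\Gamma_\alpha$. Since $\gamma_\alpha^*\to0$, (18) forces $D(t)=2\mathbb E(V_t)_-\to0$. The density of $V_t$ is at most $\phi(0)$, so $\mathbb P(V_t<0)\to0$ as well. By (18) and (6),
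$$\gamma_\alpha^*\ge(1-o(1))\frac{\omega^2}{\alpha^2(1+1/\delta)}.$$

For the matching upper bound, take $t=\mu/\omega$, which tends to infinity. Any pair $(a,q)$ with a nonnegative numerator in (8) satisfies
$$\mathbb E[(1-|q|)|V_t|]\le D(t)/\alpha=\omega/\alpha.$$
It follows that
$$\mathbb E(1-q^2)\le2\mathbb P(|V_t|\le1)+2\omega/\alpha\to0,$$
uniformly over these pairs. Their squared denominators in (8) are thus at least $1+(1-o(1))/\delta$, and their numerators are at most $\omega/\alpha$. Combining the two bounds with (17) completes the proof. ∎
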